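# Pareto Efficiency of Opportunistic Power Scheduling under Resource Based Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard way to make a wireless downlink fair is to guarantee each mobile a share of the average transmission power and to maximize the total utility subject to these guarantees. We ask by what factor another schedule, not bound by the shares, can raise the utilities of *all* mobiles at once. We consider finitely many channel states and allow time-sharing. If the mobiles fade independently and their utilities are concave in power, the worst-case factor is exactly 2. For independent mobiles with sigmoidal utilities that have a tangent point between the fractions $\alpha$ and $\beta$ of the total power, it is exactly $1+1/\max\{\alpha,1-\beta\}$. With $M$ equal shares, it becomes $M$ if either independence or the restriction on tangent points is dropped.

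We then take shares that sum to one and utilities whose slopes lie between positive constants. In this setting, a modified scheduler meets the shares with a factor of at most 2 under any dependence among the mobiles, and it is Pareto efficient for concave utilities. An efficient schedule with the prescribed shares always exists in this setting. With dependent channels, however, finding one is PPAD-hard even when only one mobile has a non-concave utility.

## I. Introduction

A base-station can use its power better by serving each mobile when that mobile's channel is good. Left to itself, such a rule starves the weak mobiles, so opportunistic schedulers are run under fairness constraints [1]–[6]. Some loss of total utility is the accepted cost of helping the weak mobiles. It is harder to accept an operating point that every mobile would prefer to leave.

Fair opportunistic schedulers fall into two classes. "Weight" schedulers multiply each utility by a coefficient and maximize the sum in each time-slot. They arise from constraints on utilities [1], [3], [4]. "Offset" schedulers add to each utility a term proportional to the resource consumed. They arise from constraints on shares of time [2], [3] or of power [1]. Lee, Mazumdar, and Shroff [1] derive both classes in one multi-server model, with utilities that may be sigmoidal. A scheduler with positive weights is always Pareto efficient, but an offset scheduler need not be.

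In this paper, we determine how inefficient the resource based scheduler of [1] can be (Propositions 1 and 2). For independent channels, the answer is governed by the power at which a sigmoidal utility gives the most utility per unit of power. We then ask whether the same power shares can be met without this loss. For shares that sum to one and slopes between positive constants, a convex program comes within a factor of 2 of efficiency, and reaches it for concave utilities (Proposition 3). Reaching it in general is PPAD-hard (Proposition 4).

Several earlier works are related to ours. The price of fairness [7] measures the loss in total utility, which can be large even at an efficient point. The measure that we use was studied for matching markets in [8]. For single-server systems with independent channels, it is shown in [2] that each mobile does at least as well as under round robin. With equal shares, this bounds our factor by $M$, and we know of no earlier bound that is independent of $M$. Our upper bound uses the split into revenue and surplus that is familiar from prophet inequalities [9], [10]. Those results analyze posted prices, whereas our scheduler solves a non-convex problem in each time-slot and optimizes a different objective from the one that we must bound. The main step is an inequality that connects the two.

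Bai and Gölz [11] construct weights that equalize shares for independent agents with linear utilities, which corresponds to the single-server case of Section V. We allow nonlinear utilities and dependence, using a logarithmic transformation like that in Shmyrev's program for linear markets [12] and pairwise rounding as in [13]. Tröbst and Vazirani [14] prove that envy-free and efficient matching is PPAD-hard. Our problem has no envy constraints, and its hardness comes from non-concavity.

Section II fixes the model. Section III gives the bounds, and Section IV shows that they are tight. The modified scheduler is developed in Section V, and complexity is treated in Section VI. Sections VII and VIII contain a numerical example and conclusions. The longer proofs are in the Appendix.

## II. System Model

We use the downlink model of [1], with $M$ mobiles and the total power normalized to one. In a time-slot, the system is in state $s\in\{1,\dots,S\}$ with probability $\pi_s>0$. Scaling up all powers cannot lower any signal quality, so we consider allocations in $\Delta=\{\bar P\ge \bar 0 \mid \sum_i P_i=1\}$. If mobile $i$ receives power $p$ in state $s$, its signal quality and utility are

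$$\gamma_{s,i}(p)=\frac{N_iG_{s,i}\,p}{\theta G_{s,i}(1-p)+I_{s,i}},\qquad U_{s,i}(p)=U_i(\gamma_{s,i}(p)).$$

Here $G_{s,i}\ge0$ is the path gain, $I_{s,i}>0$ is the noise and intercell interference, $\theta\ge0$ is the orthogonality factor, and $N_i>0$ is a constant. We assume that $U_i$ is continuous and nondecreasing, with $U_i(0)=0$ and $E\,U_{s,i}(1)>0$. The channels are *independent* if the $M$ pairs $(G_{s,i},I_{s,i})$ are independent.

We can also write

$$U_{s,i}(p)=V_i(\xi_{s,i}\,p),\qquad \xi_{s,i}=\frac{G_{s,i}}{\theta G_{s,i}+I_{s,i}},\qquad V_i(x)=U_i\Big(\frac{N_ix}{1-\theta x}\Big). \tag{1}$$

The effective gain $\xi_{s,i}$ can take any value in $[0,1/\theta)$. Multiplying the gains by $c$ and replacing $V_i(x)$ by $V_i(x/c)$ changes nothing. Hence, examples specified through $V_i$ and $\xi_{s,i}$ can be realized for every $\theta$.

A *schedule* assigns to each state a probability distribution on $\Delta$. Its utility vector $\bar u$ is given by $u_i=E\,U_{s,i}(P_i)$. These vectors form a compact convex set $\mathcal U$. Given shares $h_i>0$ with $\sum_ih_i\le1$, the resource based fairness problem is

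$$\text{(P)}\qquad \max\ \sum_{i=1}^M u_i\qquad\text{s. t.}\quad E\,P_i\ge h_i,\quad i=1,\dots,M.$$

*Remark 1:* Randomization represents time-sharing among the slots that have the same state. It is unnecessary for concave utilities. For non-concave utilities, (P) is the convexified problem whose value equals that of the dual problem in [1].

We define the *improvement factor* of $\bar u$ as

$$\rho(\bar u)=\sup\{r\mid \bar v\ge r\bar u\ \text{ for some }\bar v\in\mathcal U\}.$$

It is the factor that every mobile gains if we switch to the utility based fairness constraint of [1] with the same proportions, discarding any surplus utility. A vector $\bar u\in\mathcal U$ is *efficient* if no other $\bar v\in\mathcal U$ satisfies $\bar v\ge\bar u$. If there are positive weights $y_i$ such that

$$\bar y\cdot\bar v\le c\ \bar y\cdot\bar u\qquad\text{for all }\bar v\in\mathcal U, \tag{2}$$

then $\rho(\bar u)\le c$. If this holds with $c=1$, then $\bar u$ is efficient.

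## III. Efficiency of Resource Based Fairness

### A. Offsets

We first recall the form of the optimal schedule.

*Lemma 1: For every optimal schedule of (P), there is $\bar\kappa\ge\bar0$ with $\min_i\kappa_i=0$ such that, with probability one,*

$$\bar P\in\arg\max_{\bar p\in\Delta}\sum_i\big(U_{s,i}(p_i)-\kappa_ip_i\big). \tag{3}$$

*Proof:* Let $W(\bar x)$ be the largest total utility of a schedule with mean power $\bar x$. This function is finite and concave on $\Delta$. The optimal schedule attains $W$ at a point $\bar x\ge\bar h$, which is in the relative interior of $\Delta$. Let $\bar\kappa$ be a supergradient there, shifted by a constant so that its minimum is zero. The schedule maximizes the expectation of the objective in (3) over all schedules, and so it maximizes that objective state by state. ■

The source of inefficiency is visible in (3). For differentiable utilities, two mobiles served in state $s$ have marginal utilities $\lambda_s+\kappa_i$ and $\lambda_s+\kappa_j$ for some $\lambda_s$. If $\kappa_i\ne\kappa_j$, the ratio of these numbers varies with $\lambda_s$. Both mobiles can then gain by trading power across states.

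### B. Independent Channels

Let $\hat U_{s,i}$ be the least concave majorant of $U_{s,i}$ on $[0,1]$. For $0\le\alpha\le\beta\le1$, consider the following conditions for all $s$ and $i$.

- **(A)** The ratio $U_{s,i}(p)/p$ attains its maximum over $(0,1]$ at some $p\ge\alpha$. Nothing is required if $\alpha=0$.
- **(B)** $U_{s,i}=\hat U_{s,i}$ on $[\beta,1]$. This always holds if $\beta=1$.

We call a function *sigmoidal* if it is convex and then concave, where either part may be empty. A sigmoidal $U_{s,i}$ has a *tangent point* $t$ such that $\hat U_{s,i}$ is linear on $[0,t]$ and equals $U_{s,i}$ on $[t,1]$. Both conditions hold if $t$ can always be chosen in $[\alpha,\beta]$.

*Proposition 1: Suppose that the channels are independent, that (A) and (B) hold, and that $\delta=\max\{\alpha,1-\beta\}>0$. Then, for any number of mobiles and any shares, every optimal schedule of (P) satisfies*

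$$\rho(\bar u)\le 1+\frac1\delta .$$

*For each such pair $(\alpha,\beta)$, the constant cannot be reduced, even for two mobiles with sigmoidal utilities and tangent points in $[\alpha,\beta]$.*

*Proof:* The bound is proved in Appendix A, and tightness in Section IV-A. ■

Concave utilities have $\beta=0$, so their exact worst-case factor is 2. The same is true of single-server scheduling with time shares [2]. That problem is (P) with the linear utilities $p\,U_{s,i}(1)$, where $p$ is the probability of being served.

In a deep fade, a sigmoidal utility can be convex on all of $[0,1]$, which forces $\beta=1$. Intracell interference, however, keeps the tangent points away from zero in every state.

*Corollary 1: Let $\theta>0$ and let the channels be independent. Suppose that $U_i(\gamma)(N_i+\theta\gamma)/\gamma$ is nondecreasing up to some $\gamma_i^*>0$ and nonincreasing afterwards. Then every optimal schedule of (P) satisfies*

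$$\rho(\bar u)\le 1+C,\qquad C=\max_i\Big(1+\frac{N_i}{\theta\gamma_i^*}\Big).$$

*The constant cannot be reduced for any $C>1$.*

*Proof:* The function in the hypothesis is $V_i(x)/x$ at $x=\gamma/(N_i+\theta\gamma)$. Let $x_i^*$ correspond to $\gamma_i^*$. By (1), $U_{s,i}(p)/p$ is maximal at $\min\{1,x_i^*/\xi_{s,i}\}\ge\theta x_i^*\ge1/C$. Thus (A) holds with $\alpha=1/C$. Tightness is shown in Section IV-B. ■

The number $1+N_i/(\theta\gamma_i^*)$ is the CDMA pole capacity, that is, the limit on the number of such mobiles that a noiseless cell can serve at quality $\gamma_i^*$.

### C. General Channels and Utilities

*Proposition 2: Every optimal schedule of (P) satisfies $\rho(\bar u)\le1/\min_ih_i$. For $M\ge2$ equal shares $h_i=1/M$, the supremum of $\rho(\bar u)$ is $M$ in each of two classes: independent channels with sigmoidal utilities, and dependent channels with linear utilities.*

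*Proof:* Giving all the power to mobile $i$ with a fixed probability of at least $h_i$, regardless of the state, is feasible. Hence, for all $\bar v\in\mathcal U$,

$$\sum_iu_i\ge\sum_ih_i\,E\,U_{s,i}(1)\ge(\min_ih_i)\sum_iv_i,$$

and (2) applies. Tightness is shown in Section IV-C. ■

## IV. Examples

In each example, a strong mobile has a slight preference among the time-slots. On the common utility scale, this preference outweighs the entire utility of a weak mobile.

### A. Two Mobiles

If $\delta<1$, choose $d\in(\delta,1)$ and put $b=\beta$. If $\delta=1$, put $d=b=1$. In both cases $b>1-d$. For small $\epsilon>0$, let

$$V_1(x)=\min\{x,\ d+(1-2\epsilon)(x-d)\},\qquad V_2(x)=\frac\epsilon2\big(\min\{x,b\}-1+d\big)^+ .$$

Each mobile is independently *good*, with effective gain 1, or *bad*. Mobile 1 is good with probability $q=1/(1+d)$, and its bad gain is $1-2\epsilon$. Mobile 2 is good with probability $\epsilon$, and its bad gain is $1-d$, which gives it no utility. In every state, $\alpha$ is a tangent point for mobile 1 and $\beta$ is one for mobile 2.

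Take $\bar\kappa=(1-\epsilon,0)$. When mobile 1 is good, its term in (3) has slope $\epsilon$ before $d$ and $-\epsilon$ after $d$. When it is bad, the slope is at most $-\epsilon$. The slopes of mobile 2 lie in $[0,\epsilon/2]$. The unique maximizer therefore gives mobile 1 the power $d$ when it is good and nothing otherwise.

Set $\bar h=(qd,1-qd)$. Every feasible schedule has mean power exactly $\bar h$, so the schedule just described is the unique optimum of (P). It yields

$$u_1=qd=\frac d{1+d},\qquad u_2=(1-q)\,\epsilon V_2(1)=\frac d{1+d}\,\epsilon V_2(1).$$

Now give all the power to mobile 2 when it is good, and to mobile 1 otherwise. Then $v_2=\epsilon V_2(1)$ and $v_1\ge(1-\epsilon)(1-2\epsilon)^2\ge1-5\epsilon$. Hence $\rho(\bar u)\ge(1-5\epsilon)(1+1/d)$, which tends to $1+1/\delta$ as $\epsilon\to0$ and $d\to\delta$.

### B. Pole Capacity

Use the same example with $\alpha=1/C$ and $\beta=1$. Rescale the gains, as described after (1), by $c=\alpha/(\theta d)<1/\theta$. The hypothesis of Corollary 1 then holds with $x_1^*=cd=\alpha/\theta$ and $x_2^*=c>x_1^*$. The constant in the corollary is thus the prescribed $C$, and the improvement factor approaches $1+C$.

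### C. Equal Shares

Take $b=1$ and $q=1/(Md)$, and replace mobile 2 by $M-1$ exchangeable copies with zero offsets. The slope comparison is unchanged. If ties among the copies are broken symmetrically, (3) gives every mobile the mean power $1/M$. Hence every optimal schedule of (P) satisfies (3) with these offsets. It has $u_1=1/M$, and a copy gains utility only when it is good and mobile 1 is bad.

For comparison, give all the power to a copy when it is the only good copy, and to mobile 1 otherwise. In both cases below, as $\epsilon\to0$, this gives $v_1\to1$ and $v_i/(\epsilon V_2(1))\to1$ for $i\ge2$.

For independent channels, $u_i\le(1-q)\epsilon V_2(1)$ for $i\ge2$. Taking $d=1/(M-1)$ gives $1-q=1/M$, so $\rho(\bar u)\to M$.

For linear utilities, take $d=1$. Let the copies be good on disjoint events of probability $\epsilon$. Conditionally on each of these events, let mobile 1 be bad with probability $1/M$. This is consistent with $q=1/M$ for small $\epsilon$. Then $u_i\le\epsilon V_2(1)/M$, and again $\rho(\bar u)\to M$.

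*Remark 2:* Flat utilities and zero gains are not essential. We may add $\epsilon'x$ to $V_2$ and replace zero gains by $\epsilon'$. For small $\epsilon'$, this preserves the tangent points and the slope comparison, and it changes the utility estimates by $O(\epsilon')$.

## V. Efficient Power Scheduling

In this section and the next, we assume that $\sum_ih_i=1$ and that the utilities are *regular*: the difference quotients of each $U_{s,i}$ lie between two positive constants. The channels may be dependent, and the utilities need not be sigmoidal. By Remark 2, the factor $M$ of Proposition 2 is still approached in this class.

### A. The Scheduler

Define the concave functions

$$\Phi_{s,i}(p)=\int_0^p\log\hat U_{s,i}'(x)\,dx,$$

and let (P′) be problem (P) with $\Phi_{s,i}$ in place of $U_{s,i}$. This is a convex program in the per-state powers. Offsets for $\Phi$ act as weights for $\hat U$: for every $\bar\mu$,

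$$\arg\max_{\bar p\in\Delta}\sum_i\big(\Phi_{s,i}(p_i)+\mu_ip_i\big)=\arg\max_{\bar p\in\Delta}\sum_ie^{\mu_i}\hat U_{s,i}(p_i). \tag{4}$$

Indeed, $\bar p$ maximizes a sum of concave functions $f_i(p_i)$ over $\Delta$ exactly when $f_i'(p_i-)\ge f_j'(p_j+)$ for all $i\ne j$ with $p_i>0$. The one-sided derivatives on the left of (4) are the logarithms of those on the right, so the two conditions coincide.

We next round an allocation $\bar Q\in\Delta$ in state $s$. Call mobile $i$ *unsettled* if $U_{s,i}(Q_i)<\hat U_{s,i}(Q_i)$. Then $Q_i$ lies strictly inside an interval $[a_i,b_i]$ on which $\hat U_{s,i}$ is affine and at whose ends it equals $U_{s,i}$.

1. While two mobiles are unsettled, transfer power between them until one reaches an end of its interval. Choose the direction at random so that the expected transfer is zero.
2. If one unsettled mobile $j$ remains, with current power $Q_j$, toss a fair coin. On heads, keep the allocation. On tails, give mobile $j$ a random power $Y\in\{a_j,b_j\}$ with mean $Q_j$, and multiply all other powers by $(1-Y)/(1-Q_j)$.

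Step 1 ends after at most $M-1$ transfers and preserves the expectations of each power and each $\hat U_{s,i}$. Step 2 preserves the expected powers. On heads, every mobile other than $j$ obtains its value of $\hat U_{s,i}$, and on tails mobile $j$ obtains its value in expectation. The output $\bar P$ and the input $\bar Q$ therefore satisfy

$$E\,P_i=Q_i,\qquad E\,U_{s,i}(P_i)\ge\tfrac12\hat U_{s,i}(Q_i). \tag{5}$$

For concave utilities, no mobile is unsettled and $\bar P=\bar Q$.

### B. Implementation

As in [1], the state probabilities need not be known. Start with $\bar\mu^{(1)}=\bar0$. In time-slot $n$, choose $\bar Q^{(n)}$ from (4) with $\bar\mu=\bar\mu^{(n)}$, transmit its rounding, and set

$$\bar\mu^{(n+1)}=\bar\mu^{(n)}-\tfrac1n\big(\bar Q^{(n)}-\bar h\big). \tag{6}$$

This is the feedback on power used in [1], applied to the logarithms of weights.

*Proposition 3: Let the utilities be regular and $\sum_ih_i=1$.*

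*(i) The rounding of any optimal schedule of (P′) has mean power $\bar h$ and $\rho(\bar u)\le2$. If all $U_{s,i}$ are concave, $\bar u$ is efficient.*

*(ii) Suppose also that the states are i.i.d. over time. Under (6), with probability one, the time-average power converges to $\bar h$, and every limit point $\bar u$ of the time-average utilities satisfies the conclusions of (i).*

*Proof:* The proof is in Appendix B. ■

*Remark 3:* This scheduler does not dominate the optimum of (P), which has the largest total utility for the given shares. It selects a different operating point with those shares.

## VI. Existence and Complexity Issues

For non-concave utilities, the remaining obstacle to exact efficiency is computational.

*Proposition 4: Let the utilities be regular and $\sum_ih_i=1$.*

*(i) There is an efficient schedule with mean power $\bar h$.*

*(ii) Given an explicit list of states, with dependence among the mobiles allowed, it is PPAD-hard to find a schedule with mean power $\bar h$ and $\rho(\bar u)=1$. This holds even if $\theta=0$, each utility has two linear pieces, all mobiles but one share a concave utility, and at most two of the $U_{s,i}$ are nonlinear in each state.*

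*Proof:* The proof is in Appendix C. ■

In these instances, each state divides $\Delta$ into at most four cells on which all utilities are affine, and the cells have polynomially many vertices. With time-sharing, each of the three scheduling problems in Section IV of [1] is therefore a linear program of polynomial size. The hardness comes from requiring power shares and efficiency together.

## VII. Numerical Results

We compute a small example exactly. Two independent mobiles have linear utilities, and $h_1=h_2=1/2$. The slope of mobile 1 is 40 or 50 with equal probabilities. The slope of mobile 2 is 9 with probability $1/4$ and 1 otherwise.

With $\bar\kappa=(40,0)$, rule (3) solves (P). It serves mobile 1 exactly when its slope is 50, and ignores the channel of mobile 2. An efficient schedule instead gives states to mobile 2 in the order $(40,9)$, $(50,9)$, $(40,1)$, $(50,1)$. The utility based schedule with the same proportions gives it the first state and $17/20$ of the second. The scheduler of Section V gives it the first two states and $2/3$ of the third.

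TABLE I. Comparison of average utilities.

| Scheduler | Power of mobile 2 | $u_1$ | $u_2$ | $\rho$ |
|---|---|---|---|---|
| Constant equal powers | 0.5 | 22.5 | 1.5 | 1.5 |
| Resource based, (P) | 0.5 | 25 | 1.5 | 1.3875 |
| Utility based, same proportions | 0.23125 | 34.6875 | 2.08125 | 1 |
| Section V | 0.5 | 23.75 | 2.5 | 1 |

Both mobiles can gain almost 39% over the optimum of (P). If the shares must be kept, the scheduler of Section V raises the utility of mobile 2 by two thirds and lowers that of mobile 1 by 5%.

## VIII. Conclusion

We have found the exact worst-case Pareto inefficiency of resource based fairness with time-sharing. For independent channels, it is 2 with concave utilities and $1+1/\max\{\alpha,1-\beta\}$ under conditions (A) and (B). For regular utilities and shares that sum to one, a change of objective and a rounding step give a factor of at most 2 under any dependence, while a factor of 1 is PPAD-hard. We have not determined the best factor between 1 and 2 that can be reached in polynomial time.

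## Appendix A: Proof of the Bound in Proposition 1

Take $\bar\kappa$ from Lemma 1. We will verify (2) with the weights

$$y_i=\frac1{\kappa_i+\lambda}\le\frac1\lambda,$$

where $\lambda>0$ is chosen in Step 3.

*Step 1: A comparison inequality.* Fix a state $s$ and an allocation $\bar P$ that satisfies (3). Define

$$g_i(p)=U_{s,i}(p)-(\kappa_i+\lambda)p,\qquad\sigma_i=\max_{0\le p\le1}g_i(p)\ge0 .$$

Then

$$y_iU_{s,i}(p)=p+y_ig_i(p). \tag{7}$$

Let $\bar Z\ge\bar0$ with $\sum_iZ_i\le1$. Giving the unused power to a mobile with $\kappa_i=0$ cannot lower the objective in (3). Dividing that objective by $\lambda$, we obtain

$$\sum_i\Big(P_i+\frac{g_i(P_i)}\lambda\Big)\ge\sum_i\Big(Z_i+\frac{g_i(Z_i)}\lambda\Big). \tag{8}$$

Suppose in addition that $g_i(Z_i)\ge g_i(P_i)$ for every $i$. Then $\sum_i(1/\lambda-y_i)(g_i(Z_i)-g_i(P_i))\ge0$. Adding this to (8) and using (7) gives

$$\sum_iy_iU_{s,i}(P_i)\ge\sum_iZ_i+\sum_iy_ig_i(Z_i). \tag{9}$$

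*Step 2: A bound in each state.* For each $i$, let the *demand* $D_i$ be either the smallest or the largest maximizer of $g_i$. Put $D=\sum_iD_i$ and $D_{-i}=D-D_i$. We claim that

$$\sum_iy_iU_{s,i}(P_i)\ge\min\{D,\delta\}+\sum_iy_i\sigma_i\Big(1-\frac{D_{-i}}\delta\Big)^+. \tag{10}$$

If $D\le1$, this follows from (9) with $Z_i=D_i$. Assume now that $D>1$.

*Case 1: $\delta=\alpha$.* By (A), $g_i(p)/p$ attains its maximum $m_i$ at some $t_i\ge\alpha$. If $D_i>0$, then $m_i\ge0$, and we claim that $D_i\ge t_i$. For $m_i>0$, this follows from $m_iD_i\ge g_i(D_i)\ge g_i(t_i)=m_it_i$. For $m_i=0$, both $0$ and $t_i$ maximize $g_i$, and a positive $D_i$ must be the largest maximizer.

Since $D>1$, at least two demands are positive. Thus $D_{-i}\ge\alpha$ for every $i$, and the right side of (10) equals $\alpha$.

Let $J=\{i\mid g_i(P_i)>0\}$. If $\sum_{i\in J}P_i\ge\alpha$, then (10) follows from (7) and the nonnegativity of the utilities. Otherwise, choose $j$ with the largest $m_j$. Since $m_j\ge0$,

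$$\sum_{i\in J}g_i(P_i)\le m_j\sum_{i\in J}P_i\le m_jt_j=g_j(t_j).$$

Use (7), and then (8) with $Z_j=t_j$ and all other $Z_i=0$. This gives

$$\sum_iy_iU_{s,i}(P_i)\ge\sum_iP_i+\sum_{i\notin J}\frac{g_i(P_i)}\lambda\ge t_j+\frac1\lambda\Big(g_j(t_j)-\sum_{i\in J}g_i(P_i)\Big)\ge\alpha .$$

*Case 2: $\delta=1-\beta$.* We construct $\bar Z$ for use in (9). If $P_i\ge D_i$, start with $Z_i=D_i$. Otherwise, start with whichever of $0$ and $P_i$ has the larger value of $g_i$. Then

$$\sum_iZ_i\le1,\qquad Z_i\le D_i,\qquad g_i(Z_i)\ge\max\{0,g_i(P_i)\}. \tag{11}$$

For $i=1,\dots,M$ in turn, compute $r_i=\min\{D_i,\,1-\sum_{j\ne i}Z_j\}\ge Z_i$. Raise $Z_i$ to $r_i$ if $r_i=D_i$ or $r_i\ge\beta$, and leave it unchanged otherwise.

The least concave majorant $\hat g_i$ of $g_i$ vanishes at $0$ and attains its maximum $\sigma_i$ at $D_i$. On $[0,D_i]$, it is therefore nondecreasing and satisfies $\hat g_i(p)\ge p\sigma_i$. Whenever $Z_i$ is raised, we have $g_i(r_i)=\hat g_i(r_i)$, either because $r_i=D_i$ or by (B). Hence (11) is preserved.

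If $D_{-i}<\delta$, then $1-\sum_{j\ne i}Z_j\ge1-D_{-i}>\beta$ at the turn of mobile $i$. So $Z_i$ is raised, either to $D_i$ or to at least $1-D_{-i}$. In both cases,

$$g_i(Z_i)\ge(1-D_{-i})\sigma_i\ge(1-D_{-i}/\delta)\sigma_i .$$

Since $D>1$, some mobile has $r_i<D_i$ at its turn, and the others then hold the power $1-r_i$. If $Z_i$ is raised, the total becomes 1. If not, $r_i<\beta$, and the total already exceeds $\delta$. The total never decreases, so finally $\sum_iZ_i\ge\delta$. Now (9) gives (10).

*Step 3: Choice of $\lambda$.* Using independent coins, let each mobile take its largest maximizer with probability $\zeta$ and its smallest otherwise. Define

$$T(\lambda,\zeta)=E\min\{D,\delta\},\qquad R=\sum_iy_i\,E\sigma_i .$$

Since the channels are independent, $\sigma_i$ is independent of $D_{-i}$. Also, $E(1-D_{-i}/\delta)^+\ge1-T/\delta$. Taking expectations in (10) and in (7), we obtain

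$$\bar y\cdot\bar u\ge T+(1-T/\delta)R,\qquad \bar y\cdot\bar v\le1+R\quad\text{for all }\bar v\in\mathcal U. \tag{12}$$

Put $\eta=\delta/(1+\delta)$, so that $1-\eta/\delta=\eta$. If $T=\eta$ for some $(\lambda,\zeta)$, then (12) gives (2) with $c=1/\eta=1+1/\delta$.

Suppose that $T(\lambda,1)\ge\eta$ for some $\lambda>0$. The supremum $\lambda^*$ of these values is finite, because $\lambda D_i\le U_{s,i}(1)$. The largest maximizer of $g_i$ is upper semicontinuous in $\lambda$, and the smallest is lower semicontinuous. Hence $T(\lambda^*,1)\ge\eta\ge T(\lambda^*,0)$. By continuity in $\zeta$, the value $\eta$ is attained.

Otherwise, $T(\lambda,1)<\eta$ for all $\lambda>0$, and (12) gives $\rho(\bar u)\le(1+R)/(\eta R)$ whenever $R>0$. For a mobile with $\kappa_i=0$, we have $R\ge(E\,U_{s,i}(1)-\lambda)/\lambda$, which tends to infinity as $\lambda\to0$. Again, $\rho(\bar u)\le1/\eta$. ■

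## Appendix B: Proof of Proposition 3

(i) Let $\bar Q$ be an optimal schedule of (P′). Its mean power is $\bar h$, and rounding preserves this. The proof of Lemma 1 applies to (P′) and gives offsets $\bar\kappa$. By (4), $\bar Q$ maximizes $\sum_iw_i\hat U_{s,i}$ in each state, where $w_i=e^{-\kappa_i}$. Hence, for all $\bar v\in\mathcal U$,

$$\bar w\cdot\bar v\le\sum_iw_i\,E\,\hat U_{s,i}(Q_i)\le2\,\bar w\cdot\bar u,$$

by (5). For concave utilities, the middle term equals $\bar w\cdot\bar u$. Both claims follow from (2).

(ii) Consider the convex dual function

$$F(\bar\mu)=E\max_{\bar p\in\Delta}\sum_i\big(\Phi_{s,i}(p_i)+\mu_ip_i\big)-\bar\mu\cdot\bar h .$$

It is at least the value of (P′), with equality at $-\bar\kappa$, so it attains its minimum. By (4), the conditional mean of $\bar Q^{(n)}-\bar h$ given the past is a subgradient of $F$ at $\bar\mu^{(n)}$. For every minimizer $\bar\mu^*$, therefore,

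$$E\big[\|\bar\mu^{(n+1)}-\bar\mu^*\|^2\mid\text{past}\big]\le\|\bar\mu^{(n)}-\bar\mu^*\|^2-\frac2n\big(F(\bar\mu^{(n)})-\min F\big)+\frac2{n^2}.$$

We use the Robbins–Siegmund theorem [15]: if nonnegative adapted sequences satisfy $E[X_{n+1}\mid\text{past}]\le X_n-Y_n+c_n$ with $\sum_n c_n<\infty$, then almost surely $X_n$ converges and $\sum_nY_n<\infty$.

Almost surely, then, $\liminf F(\bar\mu^{(n)})=\min F$, and the distance from $\bar\mu^{(n)}$ to each point of a countable dense set of minimizers converges. By density, the distance to every minimizer converges. The sequence is bounded and has a minimizer $\bar\mu^\infty$ as a limit point, so it converges to $\bar\mu^\infty$.

By (6), the series $\sum_n(\bar Q^{(n)}-\bar h)/n$ converges. Kronecker's lemma shows that the time average of $\bar Q^{(n)}$ tends to $\bar h$.

Put $w_i=e^{\mu_i^\infty}$. By continuity and the law of large numbers, the time average of $\sum_iw_i\hat U_{s^{(n)},i}(Q_i^{(n)})$ tends to $E\max_{\bar p\in\Delta}\sum_iw_i\hat U_{s,i}(p_i)$, where the expectation is over $s$ only. This limit is at least $\bar w\cdot\bar v$ for all $\bar v\in\mathcal U$.

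Finally, the rounded powers and utilities differ from their conditional means by bounded martingale differences, whose time averages vanish. The argument of (i) now applies to every limit point. ■

## Appendix C: Proof of Proposition 4

(i) We use a fixed point in the weights, following Negishi [16]. For $\bar w\in\Delta$, let $X(\bar w)$ be the set of mean power vectors of the schedules that maximize $\bar w\cdot\bar u$. This correspondence has a closed graph and nonempty convex values. Since the utilities are strictly increasing, a mobile with zero weight receives no power.

Kakutani's theorem gives $\bar w,\bar x\in\Delta$ such that $\bar x\in X(\bar w)$ and $\bar w$ maximizes $\bar w\cdot(\bar h-\bar x)$ over $\Delta$. If $x_i>h_i$, then $x_j<h_j$ for some $j$. This forces $w_i=0$ and hence $x_i=0$, a contradiction. Thus $\bar x=\bar h$, all weights are positive, and the schedule is efficient.

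(ii) We reduce from Pure-Circuit, which is PPAD-complete [17, Theorem 2.1]. An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ subject to the following rules.

- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and it is 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

*Construction.* We first form a directed graph with a threshold $\tau$ on each arc. For a NOR gate, draw an arc with $\tau=2$ from each input to the output. For a PURIFY gate with input $k$ and outputs $z,z'$, add new nodes $a,a'$. Draw the arcs $(k,a)$, $(a,z)$, $(a',z')$ with $\tau=2$, and $(k,a')$ with $\tau=3$. Every node has one or two incoming arcs. Let there be $n$ nodes and $m$ arcs, and put $L=10m$.

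There is one mobile for each node, and an additional mobile 0. Set $\theta=0$ and $N_i=I_{s,i}=1$. The utilities are

$$U_i(\gamma)=\min\Big\{\gamma,\ 1+\frac{\gamma-1}{10^4L}\Big\}\quad(i\ne0),\qquad U_0(\gamma)=\frac\gamma{100}+5L(\gamma-1)^+ .$$

There are $S=3n+m$ equally likely states. The default gain is $1$ for mobile 0 and $10^{-4}$ for each node, with the following exceptions.

- Node $i$ owns two *low* states, in which $G_i=1/100$, and one *high* state, in which $G_i=1/400$.
- Arc $(j,i)$ has one state, in which $G_j=L$, $G_i=1/20$, and $G_0=1+\tau/(5L)$.

Set $h_i=5/(2S)$ for each node, and give the remaining positive share to mobile 0. Thus the expected powers of each node, summed over the states, must equal $5/2$.

Consider a schedule with these shares and $\rho(\bar u)=1$. No point of $\mathcal U$ exceeds $\bar u$ in every coordinate. By separation, there is a nonzero $\bar w\ge\bar0$ such that the schedule maximizes $\sum_iw_iU_{s,i}(P_i)$ in every state. Below, slopes include these weights.

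*The weights are bounded.* Let $i$ be a node of largest weight. If $w_i>4w_0$, it has the strictly largest slope in its three own states, where all utilities are linear. Its total power is then at least 3, which is impossible. Hence $w_0>0$, and we normalize so that $w_0=1$ and all $w_i\le4$.

The slope of mobile 0 is always at least $1/100$. So a node receives nothing in a state where it has the default gain, and at most $1/L$ in the state of an outgoing arc. Its outgoing arcs give it at most $m/L=0.1$ in total. A node with $w_i<1$ would receive nothing in its own states, and hence at most $2.1$ in all. Therefore $1\le w_i\le4$ for every node.

*The arcs act as switches.* Consider the state of arc $(j,i)$. If $P_0>1/G_0$, the slope of mobile 0 exceeds $5L$, while all others are at most $4L$. Optimality then forces $P_0=1$, and the weighted utility lies in $[\tau,\tau+0.02]$.

If $P_0\le1/G_0$, any power held by mobile 0 earns the slope $G_0/100<w_i/20$. Optimality then forces $P_0=0$, $P_j=1/L$, and $P_i=1-1/L$. The weighted utility lies in $[w_j,w_j+0.2]$.

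Consequently, if $w_j\ge\tau+1/2$, node $i$ receives at least $0.9$ in this state, and we call the arc *on*. If $w_j\le\tau-1/2$, node $i$ receives nothing, and we call the arc *off*.

*Decoding.* Give node $i$ the value 0 if its expected powers in its two low states sum to less than 2. This implies $w_i=1$. Give it the value 1 if it has positive expected power in its high state. This implies $w_i=4$, so the two cases are exclusive. Otherwise, give it the value $\bot$. These values are read directly from the schedule.

If some incoming arc is on, node $i$ receives at most $2.5-0.9<2$ in its low states, so its value is 0. If all incoming arcs are off, it receives at least $2.5-2-0.1>0$ in its high state, so its value is 1. Moreover, all arcs leaving a node of value 0 are off, and all arcs leaving a node of value 1 are on.

These facts verify every NOR gate. They also show that a PURIFY gate copies an input in $\{0,1\}$, by negating it twice. For an arbitrary input $k$, there are two cases. If $w_k\ge2.5$, then $(k,a)$ is on, so $a$ has value 0 and $z$ has value 1. If $w_k\le2.5$, then $(k,a')$ is off, so $a'$ has value 1 and $z'$ has value 0. All gates are satisfied. ■
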